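# Learning Latent DAGs from Categorical Indicators without Normality: One Continuous Covariate Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning a directed acyclic graph (DAG) among continuous latent constructs from binary or ordinal items typically assume that the constructs are jointly normal. We determine what can be learned when the constructs instead follow a linear structural equation model whose disturbances have unknown distributions. Our main result is that two binary items per construct, together with a single continuous exogenous covariate that affects every construct, identify the entire joint distribution of the constructs. This holds for any number of constructs, every DAG and almost all item thresholds, under a mild condition on the disturbances. Only bivariate margins of the items are needed, and the range of the covariate may be arbitrarily short. We give a procedure that consistently recovers the Markov equivalence class, and recovers the DAG itself when at most one disturbance is normal. We also prove a converse. If the covariate is absent or takes finitely many values, the marginal independences are the only learnable feature of the DAG.

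**Keywords:** Latent variables, causal discovery, identifiability, graded response model, non-Gaussian disturbances, bivariate margins

## 1 Introduction

### 1.1 Background

Abilities, attitudes and symptoms are usually recorded through a few binary or ordinal items each. Zhang, Chen and Moustaki (2026a) showed how to learn a DAG among such constructs. Their algorithm, DAG-CLIP, uses the bivariate margins of the items and recovers the Markov equivalence class (MEC) of the DAG when the constructs are jointly normal.

Normality matters more here than it does with continuous indicators. In a linear factor model, the latent covariance matrix is identified whatever the latent distribution, and non-normality even helps to orient edges (Silva et al., 2006; Shimizu et al., 2009). With categorical items, the latent covariances are inferred from a finite table of probabilities by way of the assumed distribution. Yet many constructs, such as symptom severity or exposure to bullying, are plausibly skewed.

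This raises two questions. How much of the learned graph is owed to the normality assumption? And what must be observed to learn the graph without it?

### 1.2 Contributions

We answer both questions for linear structural equations with independent disturbances, measured by the graded response model. The item parameters, the graph and the disturbance distributions are all unknown.

1. **Identification.** One scalar exogenous covariate and two binary items per construct identify the item parameters and the joint law of all constructs, for almost all thresholds (Theorem 1). The covariate moves the constructs along a single line, so it cannot trace out their joint distribution directly. The missing information comes from the independence of the disturbances, even though the DAG is unknown and may be complete.

2. **Consistent learning.** A procedure based on bivariate margins recovers the MEC under faithfulness. If at most one disturbance is normal, it recovers every edge and orientation, without faithfulness (Theorem 6).

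3. **A converse.** If the covariate takes finitely many values, small changes to the disturbance densities reproduce every nearby response distribution with the right marginal independences (Theorem 5). For every bounded covariate, we thus obtain an exact description of the learnable features of the DAG (Theorem 7).

The following table summarizes what can be learned.

| Disturbances | No covariate, or finitely many values | One continuous covariate |
|---|---|---|
| Unknown | Marginal independences only | The MEC |
| Unknown, but non-normal | Marginal independences only | The DAG |

### 1.3 Related Literature

We review work on latent DAG learning, on unknown latent distributions, and on identification through covariates.

For categorical indicators of continuous constructs, Luo et al. (2021), Castelletti (2024) and Zhang, Chen and Moustaki (2026a) assume a latent Gaussian DAG; see also Zhang, Chen and Moustaki (2026b). Methods that allow or exploit non-normality use continuous indicators that are linear in the constructs (Silva et al., 2006; Shimizu et al., 2009; Xie et al., 2020). Zhang, Wang and Gu (2026) treat constructs with finitely many levels. Zeng et al. (2026) orient a single edge from mixed data when the mechanism is non-injective and the noise is small.

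Without normality, binary data only partially identify a latent correlation (Grønneberg et al., 2020). The closest work to ours is Cui and Xu (2026). They show that item parameters are almost nowhere exactly identified when the latent distribution is unrestricted, and that the ambiguity vanishes superpolynomially as the number of items grows. Theorem 1 gives exact identification with two items per construct. Theorem 5 uses moment-preserving density perturbations, as they do. Theirs act on an unrestricted joint density, whereas ours must preserve the structural equations and can alter only univariate densities.

Using a covariate to trace out an unobserved distribution goes back to Manski (1988) and the special regressor of Lewbel (2000). For several discrete measurements, the usual argument requires covariates that move the equations separately (Carneiro et al., 2003). Khan et al. (2023) show that a factor structure weakens such requirements in a system of two binary equations. With one common covariate, the data give distributions of maxima. Anderson and Ghurye (1977) studied identification from maxima in parametric families.

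Our dimension count is in the spirit of Sontag (2002), although the set of competing models here is not an analytic family. The converse uses the connected-set coordinates of Drton and Richardson (2008) and the maximal DAGs of Markham et al. (2022).

Section 2 gives the model and the identification results. Section 3 describes the learning procedure, and Section 4 gives its large-sample theory together with the converse. Section 5 discusses limitations. All proofs are in the supplementary material that follows.

## 2 Model Framework and Identifiability

### 2.1 Model Framework

Let $X$ be an observed scalar covariate with support $\mathcal X$. The constructs $\boldsymbol\eta=(\eta_1,\dots,\eta_m)^\top$ follow an acyclic linear structural equation model in which $X$ is exogenous and has a nonzero total effect on each $\eta_k$. We fix the scale of each construct by setting this effect to one, which does not change the graph. The model is then

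$$
\boldsymbol\eta=X\mathbf 1+\mathbf v,\qquad \mathbf v=B^\top\mathbf v+\boldsymbol\zeta, \tag{1}
$$

where the support of $B$ is a DAG on $\{1,\dots,m\}$. The disturbance $\zeta_k$ has an unknown law $P_k$ with mean zero and finite positive variance. Taking $X\equiv0$ gives the model without a covariate.

Item $Y_j\in\{0,\dots,C_j-1\}$, with $C_j\ge2$, measures a known construct $k_j$ through the probit graded response model

$$
Y_j\ge c\iff \lambda_j\eta_{k_j}+e_j>\tau_{j,c},\qquad e_j\sim N(0,1). \tag{2}
$$

Here $j=1,\dots,p$, and $\tau_{j,1}<\dots<\tau_{j,C_j-1}$. The variables $X,\zeta_1,\dots,\zeta_m,e_1,\dots,e_p$ are mutually independent. Items are coded to increase with $X$, so that $\lambda_j>0$.

Let $\Theta$ be the set of all such parameters $\theta=(\lambda,\tau,B,P)$. Let $\Theta_G$ be the subset in which the support of $B$ is contained in the DAG $G$. We write $Q$ and $\Sigma$ for the law and covariance matrix of $\mathbf v$. A star marks true values, and $G^*$ is the support of $B^*$.

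**Assumption 1 (Measurement design).** Every construct has at least two items.

**Assumption 2 (Disturbances).** Each true disturbance either satisfies $\mathbb E e^{h|\zeta_k|}<\infty$ for some $h>0$ or is infinitely divisible.

The first alternative covers normal, bounded and log-concave laws and their finite mixtures. The second covers heavy-tailed laws such as the centered lognormal and Student's $t$ with more than two degrees of freedom. No density is required. Assumption 2 is not imposed on competing parameters.

### 2.2 Bivariate Margins and Identifiability

The bivariate margins of the items are the functions

$$
q_{jl}^{cc'}(x;\theta)=\mathbb P_\theta(Y_j\ge c,\ Y_l\ge c'\mid X=x),\qquad j\le l,\quad c,c'\ge1.
$$

We say that $\theta$ *matches* $\theta^*$ if all these functions agree on $\mathcal X$.

**Theorem 1 (Identification).** *Suppose that $\mathcal X$ has a limit point in $\mathbb R$ and that Assumptions 1 and 2 hold. For every $(\lambda^*,B^*,P^*)$ there is a Lebesgue null set $\mathcal N$ of threshold vectors with the following property. If $\tau^*\notin\mathcal N$, then every $\theta\in\Theta$ that matches $\theta^*$ satisfies*

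$$
(\lambda,\tau,Q)=(\lambda^*,\tau^*,Q^*).
$$

*If the true disturbances are normal, $\mathcal N$ can be taken to be empty.*

The conclusion is global, since the competitor may have any DAG and any finite-variance disturbances. No genericity is required of the coefficients, the loadings or the disturbance laws.

To explain the argument, put $\sigma_j=1/\lambda_j$, $t_{j,c}=\tau_{j,c}/\lambda_j$ and

$$
Z_{j,c}=t_{j,c}-v_{k_j}-\sigma_je_j .
$$

This is the covariate value at which a respondent's answer to item $j$ reaches category $c$. Hence

$$
q_{jl}^{cc'}(x;\theta)=\mathbb P_\theta\{\max(Z_{j,c},Z_{l,c'})<x\}. \tag{3}
$$

We abbreviate $Z_j=Z_{j,1}$ and $t_j=t_{j,1}$. The theorem rests on three propositions, each stated under its assumptions.

**Proposition 2 (Univariate laws).** *If $\theta$ matches $\theta^*$, then the functions (3) agree on all of $\mathbb R$ and $(\lambda,\tau)=(\lambda^*,\tau^*)$. Moreover, the law of each $v_k$ and the value of each $\mathbb E|Z_j-Z_l|$ are the same under both parameters.*

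**Proposition 3 (Bivariate laws).** *For almost every $\tau^*$, every $\theta$ that matches $\theta^*$ gives each pair $(v_i,v_k)$ its true law.*

**Proposition 4 (Joint law).** *If $\theta\in\Theta$ gives each pair $(v_i,v_k)$ its true law, then $Q=Q^*$.*

Proposition 3 is the main step. Once the univariate laws are known, a competitor's coefficients determine its disturbance laws by successive deconvolution. Consider the first node, in the competitor's order, that has a wrong covariance with an earlier node. If $r$ of its covariances are wrong, its coefficients have $r$ degrees of freedom. They must satisfy $2r$ equations, one for each of two items on the $r$ earlier nodes involved. Although deconvolution is ill-posed, we show that these equations are Hölder continuous in the coefficients with exponent $2/3$. This rules out a solution for almost all thresholds.

The next two examples show the roles of Assumption 1 and of independence.

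**Example 1 (One item is not enough).** With one item per construct and normal disturbances, the response distribution depends only on $(t_{j,c})$ and $\Sigma+\operatorname{diag}(\sigma_j^2)$. Take the chain $1\to2\to3$ and move a little variance from $\sigma_2^2$ to $\Sigma_{22}$. The responses are unchanged, but no partial correlation of the new $\Sigma$ vanishes.

**Example 2 (Uncorrelated disturbances are not enough).** Let $m=2$ and let all loadings be one. Let $D$ be the set of differences $\tau_{l,c'}-\tau_{j,c}$ with $k_j=1$ and $k_l=2$, and put

$$
F(u_1,u_2)=e^{-(u_1^2+u_2^2)/4}\prod_{d\in D}(u_1-u_2-d)^2 .
$$

By Fourier transformation, $F$ is the convolution of the standard normal density with a function $F_0$ equal to a polynomial times $e^{-(u_1^2+u_2^2)/2}$. For small $\varepsilon$, adding $\varepsilon F_0$ to the distribution function of $N(0,2I)$ gives another distribution function with the same univariate marginals. Take it as the law of $-\mathbf v$.

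The margins across constructs change by $\varepsilon F(x-\tau_{j,c},x-\tau_{l,c'})=0$, while $\operatorname{Cov}(v_1,v_2)=\varepsilon\int F\ne0$. Thus, without independent disturbances, the bivariate margins need not determine whether an edge is present.

### 2.3 Covariates with Finitely Many Values

Let $U(G)$ be the undirected graph joining two nodes when they have a common ancestor in $G$, where each node counts as its own ancestor. It records the marginal independences of $G$.

For an undirected graph $U$, let $\mathcal M(U)$ be the set of conditional distributions of $\mathbf Y$ given $X$ with the following property. Whenever two disjoint sets of nodes have no edge of $U$ between them, their blocks of items are independent given $X$. Every $\theta\in\Theta_G$ generates a member of $\mathcal M(U(G))$. We call $\theta$ *Gaussian* if $P_k=N(0,\omega_k)$ for all $k$.

**Theorem 5 (Local saturation).** *Let $\mathcal X$ be finite and let $G$ be any DAG. For almost every Gaussian $\theta\in\Theta_G$ and every $\varepsilon>0$, the following holds. Every member of $\mathcal M(U(G))$ sufficiently close to the distribution generated by $\theta$ is generated exactly by some $(\lambda,\tau,B,P')$ with the same $\lambda$, $\tau$ and $B$. Each $P_k'$ can be chosen log-concave, with mean zero, variance $\omega_k$, and $|dP_k'/dP_k-1|\le\varepsilon$.*

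For example, let $G$ be a tree directed away from its root. Then $U(G)$ is complete and $\mathcal M(U(G))$ contains all distributions. An arbitrarily slight departure from normality can therefore make the responses follow exactly a Gaussian model that is faithful to a complete DAG. Any method that is consistent at this Gaussian model returns the complete graph, and no test of fit reveals the error.

## 3 Proposed Method

Let $(X_i,\mathbf Y_i)$, $i=1,\dots,n$, be independent copies of $(X,\mathbf Y)$. Theorem 1 gives no rate for estimating $Q^*$, so we compare graphs through the observed margins, whose sampling error is known.

**Pairwise discrepancy.** Define

$$
\Delta_n(\theta)=\max_{j\le l,\,c,\,c'}\ \sup_{u\in\mathbb R}\left|\frac1n\sum_{i=1}^n 1\{X_i\le u\}\Big[1\{Y_{ij}\ge c,Y_{il}\ge c'\}-q_{jl}^{cc'}(X_i;\theta)\Big]\right|.
$$

**Parameter bounds.** For an integer $M\ge1$, let $\Theta_{G,M}$ consist of the $\theta\in\Theta_G$ with

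$$
\begin{gathered}
M^{-1}\le\lambda_j\le M,\qquad |\tau_{j,c}|\le M,\qquad \tau_{j,c+1}-\tau_{j,c}\ge M^{-1},\\
\mathbb E\|\mathbf v\|^2\le M,\qquad \inf_{\|w\|=1}\mathbb E|w^\top\mathbf v|\ge M^{-1}.
\end{gathered} \tag{4}
$$

Every parameter satisfies (4) for some $M$, and the bounds involve only $(\lambda,\tau,Q)$. We say that $G$ *passes at level $M$* if $\inf_{\Theta_{G,M}}\Delta_n\le n^{-1/2}\log n$. Exhausting a hypothesis by closed sets in this way follows Dembo and Peres (1994).

**Algorithm 1.**

1. Find the smallest $M\le n$ at which some DAG passes. If there is none, return the empty graph.
2. Among the DAGs that pass at this level, return one with the fewest edges. Denote the output by $\widehat G_n$.

## 4 Large-sample Theory

Throughout, $m$, $p$ and the law of $X$ are fixed. A DAG $G$ is *compatible* if some parameter in $\Theta_G$ has latent law $Q^*$.

**Assumption 3 (Faithfulness).** A partial correlation of $\Sigma^*$ vanishes only when the corresponding d-separation holds in $G^*$.

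**Theorem 6 (Consistency).** *Assume the conditions of Theorem 1 and let $\tau^*\notin\mathcal N$. Almost surely, for all large $n$, $\widehat G_n$ is a compatible DAG with the fewest edges. Consequently, almost surely for all large $n$:*

*(i) under Assumption 3, $\widehat G_n$ is Markov equivalent to $G^*$;*

*(ii) if at most one true disturbance is normal, $\widehat G_n=G^*$.*

These are the conclusions available when the constructs are observed directly (Chickering, 2002; Shimizu et al., 2006).

A *feature* is any function $T$ on the DAGs with $m$ nodes. It is *learnable* if there are estimators $\widehat T_n$ with $\mathbb P\{\widehat T_n=T(G^*)\}\to1$ for every $(\lambda^*,B^*,P^*)$ satisfying Assumptions 2 and 3 and for almost every $\tau^*$.

**Theorem 7 (Learnable features).** *Suppose Assumption 1 holds.*

*(i) If $\mathcal X$ has a limit point in $\mathbb R$, then $T$ is learnable if and only if it depends only on the MEC.*

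*(ii) If $\mathcal X$ is finite, then $T$ is learnable if and only if it depends only on $U(G)$.*

*(iii) If consistency is required only when all disturbances are non-normal, then every feature is learnable in case (i), while (ii) is unchanged.*

The support of a bounded covariate is either finite or has a limit point, so the theorem covers every bounded covariate. Part (ii) holds for any finite number of items and categories. For instance, it rules out consistently distinguishing the chain $1\to2\to3$ from the same chain with a direct effect $1\to3$.

## 5 Discussion

With categorical items alone, exact recovery of more than the marginal independences depends on distributional assumptions. One continuous exogenous variable, such as age or a randomized dose, removes this dependence for all constructs at once. It also makes latent normality an identified property and, when normality fails, can reveal causal directions. Theorems 1 and 6 extend to the logistic link under a slightly stronger tail condition, as shown at the end of Section S5.

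The results have several limitations. The covariate must be exogenous and act linearly on every construct. We prove no convergence rate, and a weak or narrow covariate may require very large samples. Algorithm 1 searches over all DAGs and over an infinite-dimensional parameter, so a fast implementation remains to be found. Theorem 5 is local, and the ambiguity it describes may be numerically small for long tests. Finally, we do not know whether the null set in Theorem 1 is needed, or whether a continuous effect of the constructs can replace a continuous cause.

## Supplementary Material

We write $A=(I-B)^{-1}$, so that $v_k=\sum_iA_{ik}\zeta_i$. Constants $C$ may change from line to line.

### S1 Proof of Proposition 2

By conditioning on $\mathbf v$, each function (3) is the expectation of a product of at most two normal distribution functions, evaluated at affine functions of $x$. The normal distribution function is entire and bounded on horizontal strips. Hence (3) is entire in $x$, and agreement on $\mathcal X$ implies agreement on $\mathbb R$.

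The laws of $Z_{j,c}$ and $\max(Z_j,Z_l)$ therefore agree under $\theta$ and $\theta^*$. So do

$$
\mathbb EZ_{j,c}=t_{j,c},\qquad \operatorname{Var}Z_j=\Sigma_{k_jk_j}+\sigma_j^2,\qquad \mathbb E|Z_j-Z_l|=2\mathbb E\max(Z_j,Z_l)-t_j-t_l .
$$

Let $j\neq l$ measure the same construct. The variances determine $\sigma_j^2-\sigma_l^2$. Also $Z_j-Z_l\sim N(t_j-t_l,\sigma_j^2+\sigma_l^2)$, whose absolute mean is strictly increasing in the variance. This determines $\sigma_j^2+\sigma_l^2$.

By Assumption 1, every $\sigma_j$ is determined, and so are $\lambda$ and $\tau$. Dividing the characteristic function of $Z_j$ by that of $t_j-\sigma_je_j$ gives the law of $v_{k_j}$. ∎

### S2 Proof of Proposition 3

For nonzero complex numbers, let $\rho(z,w)=\min\{1,|\operatorname{Log}(z/w)|\}$, with the principal logarithm. It is symmetric and has three elementary properties:

- (a) $\rho(\prod_\nu z_\nu^{\epsilon_\nu},\prod_\nu w_\nu^{\epsilon_\nu})\le\sum_\nu\rho(z_\nu,w_\nu)$ for $\epsilon_\nu\in\{-1,1\}$;
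- (b) $\rho(z,w)\le2|z/w-1|$;
- (c) $|z-w|\le2\rho(z,w)$ if $|z|,|w|\le1$.

For (c), note that the path $w\exp\{t\operatorname{Log}(z/w)\}$, $0\le t\le1$, stays in the closed unit disc.

**Lemma S1.** *Let $\psi$ be the characteristic function of a variable $\zeta$ with mean zero and finite variance that satisfies Assumption 2. Then the real zeros of $\psi$ are isolated. For all $L\ge1$, $\sigma>0$ and integers $d\ge0$, there is a constant $C$ such that*

$$
\int_{\mathbb R}\rho\{\psi(a\xi),\psi(\tilde a\xi)\}\,|\xi|^{d-2}e^{-\sigma^2\xi^2/2}\,d\xi\le C|a-\tilde a|^{2/3},\qquad a,\tilde a\in[-L,L].
$$

*Proof.* The function $\psi$ is twice continuously differentiable, with $\psi(0)=1$ and $\psi'(0)=0$. Thus $|\psi'(s)/\psi(s)|\le C|s|$ near zero, and for some $\xi_0>0$,

$$
\rho\{\psi(a\xi),\psi(\tilde a\xi)\}\le C|a-\tilde a|\xi^2,\qquad |\xi|\le\xi_0. \tag{5}
$$

This bounds the integral over $|\xi|\le\xi_0$. If $\zeta$ is infinitely divisible, Kolmogorov's representation shows that $\psi$ has no zeros and $|(\log\psi)''|\le\operatorname{Var}\zeta$. Then (5) holds for all $\xi$, and the lemma follows.

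Now suppose $K=\mathbb Ee^{h|\zeta|}<\infty$. Then $\psi$ is analytic and bounded by $K$ on $|\operatorname{Im}s|<h$, so its zeros are isolated. With $\kappa=\pi/(4h)$, the map $w=\tanh(\kappa s)$ sends this strip conformally onto the unit disc. Put $g(w)=\psi(s)$.

A nonzero bounded analytic function on the disc is a Blaschke product times a zero-free function with the same bound (Rudin, 1987, Theorems 15.23 and 17.9). Hence

$$
g(w)=Ke^{-f(w)}\prod_n b_n(w),\qquad \operatorname{Re}f\ge0,\qquad \sum_n(1-|w_n|)<\infty .
$$

Here $f$ is analytic, the $w_n\neq0$ are the zeros of $g$, and $b_n(w)$ is a unimodular multiple of $(w-w_n)/(1-\bar w_nw)$.

Fix $T\ge1$ and let $\delta=1-\tanh(\kappa T)\ge e^{-2\kappa T}$. Take $w,\tilde w\in[-1+\delta,1-\delta]$ that are not zeros of $g$. The Herglotz representation gives $|f'|\le C\delta^{-2}$ on this interval. Direct calculation gives

$$
\left|\frac{b_n(\tilde w)}{b_n(w)}-1\right|=\frac{|\tilde w-w|(1-|w_n|^2)}{|w-w_n|\,|1-\bar w_n\tilde w|}\le\frac{2|\tilde w-w|(1-|w_n|)}{\delta|w-w_n|}.
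$$

Let $I=\{n:|w_n|\le1-\delta/2\}$. This set has at most $C/\delta$ elements, and $|w-w_n|\ge\delta/2$ for $n\notin I$. By (a) and (b),

$$
\rho\{g(w),g(\tilde w)\}\le C\delta^{-2}|w-\tilde w|\Big(1+\sum_{n\in I}|w-w_n|^{-1}\Big).
$$

Since $\rho\le\rho^{2/3}$, it follows that $\rho\{\psi(s),\psi(\tilde s)\}\le|s-\tilde s|^{2/3}V_T(s)$ for $s,\tilde s\in[-T,T]$ outside the zeros, where

$$
V_T(s)=C\delta^{-4/3}\Big(1+\sum_{n\in I}|\tanh(\kappa s)-w_n|^{-2/3}\Big).
$$

The integrals $\int_{-1}^1|w-w_n|^{-2/3}dw$ are uniformly bounded, and $ds/dw\le1/(\kappa\delta)$. Therefore $\int_{-T}^TV_T\le C\delta^{-10/3}\le Ce^{7\kappa T}$. The zeros stay away from the origin, so also $V_T\le Ce^{7\kappa T}$ on a fixed interval around zero.

Together these bounds show that the average of $V_T$ over any interval $[-u,u]\subset[-T,T]$ is at most $Ce^{7\kappa T}$. Taking $T=Lr$ for an integer $r\ge1$, we get

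$$
\int_{-r}^rV_T(a\xi)\,d\xi\le Cre^{7\kappa Lr}\qquad\text{for all }|a|\le L.
$$

The part of the integral in the lemma with $\max(\xi_0,r-1)\le|\xi|\le r$ is thus at most

$$
C|a-\tilde a|^{2/3}\,r^{d+1}e^{7\kappa Lr}e^{-\sigma^2(r-1)^2/2}, \tag{6}
$$

which is summable in $r$. ∎

**Lemma S2.** *Let $r\ge1$, let $E\subset\mathbb R^r$ be any set, and let $H_1,\dots,H_{2r}:E\times\mathbb R\to\mathbb R$. Suppose that each $H_j(b,\cdot)$ is real analytic and not identically zero. Suppose also that for all $d\ge0$ and $L$,*

$$
\sup_s|\partial_s^dH_j(b,s)-\partial_s^dH_j(\tilde b,s)|\le C_{d,L}\|b-\tilde b\|^{2/3}
$$

*whenever $b,\tilde b\in E$ have norm at most $L$. Then the set of $s\in\mathbb R^{2r}$ for which some $b\in E$ satisfies $H_j(b,s_j)=0$ for all $j$ is Lebesgue null.*

*Proof.* Let $(b,s)$ be a solution. Each zero has finite order, so there is $d_j\ge0$ with $\partial_s^{d_j}H_j(b,s_j)=0$ and $\partial_s^{d_j+1}H_j(b,s_j)\ne0$. Choose rational intervals $I_j\ni s_j$ and an integer $L\ge\|b\|$ such that $|\partial_s^{d_j+1}H_j(b,\cdot)|\ge1/L$ on $I_j$. Label the solution by $L$ and the pairs $(d_j,I_j)$. There are countably many labels.

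If $(b,s)$ and $(\tilde b,\tilde s)$ have the same label, the mean value theorem gives

$$
\frac{|s_j-\tilde s_j|}{L}\le|\partial_s^{d_j}H_j(b,\tilde s_j)|=|\partial_s^{d_j}H_j(b,\tilde s_j)-\partial_s^{d_j}H_j(\tilde b,\tilde s_j)|\le C\|b-\tilde b\|^{2/3}.
$$

Cover the ball of radius $L$ in $\mathbb R^r$ by $O(\delta^{-r})$ sets of diameter $\delta$. The points $s$ with this label are then covered by as many sets of diameter $O(\delta^{2/3})$ in $\mathbb R^{2r}$. Their total volume is $O(\delta^{-r+4r/3})$, which tends to zero with $\delta$. ∎

We now prove the proposition. Every competitor has a topological order, and there are finitely many orders. It thus suffices to treat one order, which we label $1,\dots,m$. The true DAG need not respect it.

**Step 1: a finite-dimensional family of competitors.** Call a strictly upper triangular $B$ *admissible* if some disturbance laws in (1) give every $v_k$ its true univariate law. Admissibility does not depend on $\tau^*$. By Proposition 2, every matching parameter with this order has an admissible $B$.

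Let $\psi_k$ and $\psi_k^*$ be the characteristic functions of the competing and true disturbances. Admissibility gives

$$
\psi_k(\xi)\prod_{i<k}\psi_i(A_{ik}\xi)=\prod_{i=1}^m\psi_i^*(A^*_{ik}\xi),\qquad k=1,\dots,m .
$$

The entries of $A$ are polynomials in $B$. Solving recursively expresses each $\psi_k(\xi)$ as a finite product

$$
\prod_\nu\psi^*_{i_\nu}\{a_\nu(B)\xi\}^{\epsilon_\nu},\qquad\epsilon_\nu\in\{-1,1\}, \tag{7}
$$

where the indices, signs and polynomials $a_\nu$ are the same for all admissible $B$. The formula holds whenever no factor vanishes, which by Lemma S1 excludes only countably many $\xi$. By continuity, an admissible $B$ determines its disturbance laws and hence $Q$.

For $i<k$, the characteristic function of $v_i-v_k$ is $\prod_{h\le k}\psi_h\{(A_{hi}-A_{hk})\xi\}$. It too has the form (7), and it depends only on the first $k$ columns of $B$.

**Step 2: the covariance matrix.** Suppose that an admissible $B$ has $\Sigma\ne\Sigma^*$. The diagonals agree. Let $k$ be the first index for which

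$$
R=\{i<k:\Sigma_{ik}\ne\Sigma^*_{ik}\}
$$

is nonempty, and put $r=|R|$. There are finitely many pairs $(k,R)$, so we fix one.

Each column of $B$ holds the regression coefficients of a node on its predecessors. The first $k-1$ columns are therefore determined by $\Sigma^*$. The coefficients of node $k$ are

$$
b=(\Sigma^*_{<k,<k})^{-1}\Sigma_{<k,k},
$$

which lie in a fixed affine space of dimension $r$. Identify this space with $\mathbb R^r$, and let $E$ be the set of $b$ that arise from admissible matrices with the given $(k,R)$.

Choose one item $l$ of node $k$. Let $J$ contain two items of each node in $R$, so that $|J|=2r$. For $j\in J$, write $i=k_j$ and $\sigma^2=\sigma_j^{*2}+\sigma_l^{*2}$, and define

$$
H_j(b,s)=\mathbb E_b|s+\sigma e-(v_i-v_k)|-\mathbb E_*|s+\sigma e-(v_i-v_k)|,
$$

where $e$ is an independent standard normal variable. By Proposition 2, a matching parameter satisfies

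$$
H_j(b,t_j^*-t_l^*)=0\qquad\text{for all }j\in J. \tag{8}
$$

Let $\chi_b$ and $\chi_*$ be the competing and true characteristic functions of $v_i-v_k$. The identity $|y|=\pi^{-1}\int(1-\cos\xi y)\xi^{-2}d\xi$ gives

$$
H_j(b,s)=\frac1\pi\int_{\mathbb R}e^{-\mathrm i\xi s}\,\frac{\chi_*(\xi)-\chi_b(\xi)}{\xi^2}\,e^{-\sigma^2\xi^2/2}\,d\xi .
$$

Both laws have mean zero and finite variance, so the fraction is bounded. Hence $H_j(b,\cdot)$ is entire. It is not identically zero, because $i\in R$ means that the two laws have different variances, so $\chi_b\ne\chi_*$.

For $b,\tilde b\in E$, both $\chi_b$ and $\chi_{\tilde b}$ have modulus at most one. Properties (c) and (a), applied to (7), give

$$
|\chi_b(\xi)-\chi_{\tilde b}(\xi)|\le2\sum_\nu\rho\big[\psi^*_{i_\nu}\{a_\nu(b)\xi\},\psi^*_{i_\nu}\{a_\nu(\tilde b)\xi\}\big]
$$

for almost every $\xi$. Differentiating $H_j$ under the integral and using Lemma S1 yields the Hölder condition of Lemma S2.

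By Lemma S2, equations (8) can hold only when $(t_j^*-t_l^*)_{j\in J}$ lies in a null subset of $\mathbb R^{2r}$. This vector is a linear function of $\tau^*$ of rank $2r$. Thus, for almost every $\tau^*$, every matching parameter has $\Sigma=\Sigma^*$.

**Step 3: the bivariate laws.** Given the order, $\Sigma=\Sigma^*$ determines $B$. By Step 1 it determines a single candidate law $Q$, which does not depend on $\tau^*$.

Suppose $Q$ gives $(v_i,v_k)$ a wrong law, and choose items $j,l$ of these two nodes. The distribution functions of $(-v_i-\sigma_j^*e_j,\,-v_k-\sigma_l^*e_l)$ under $Q$ and $Q^*$ are real analytic on $\mathbb R^2$. They differ, because convolution with a normal law is injective. So they agree only on a null set.

By Proposition 2 with $x=0$, matching requires them to agree at $(-t_j^*,-t_l^*)$. This fails for almost every $\tau^*$. ∎

### S3 Proofs of Proposition 4 and Theorem 1

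We use the Darmois–Skitovich theorem (Kagan et al., 1973, Theorem 3.1.1): if two linear combinations of finitely many independent variables are independent, then every variable with a nonzero coefficient in both is normal. The removal of a source below follows Shimizu et al. (2011).

**Proof of Proposition 4.** We prove a more general statement by induction on the dimension. Let $\mathbf v^*$ be any linear image of $\boldsymbol\zeta^*$, and let $\mathbf v$ follow an acyclic model as in (1). If their one- and two-dimensional marginals agree, then their laws agree. This is trivial in dimension at most two.

Let node 1 be a source of the model for $\mathbf v$. The ratios $b_k=\operatorname{Cov}(v_1,v_k)/\operatorname{Var}v_1$ are the same for both vectors. For $k\ge2$, put

$$
r_k=v_k-b_kv_1,\qquad r_k^*=v_k^*-b_kv_1^* .
$$

Since $b_k=A_{1k}$, the vector $\mathbf r$ follows the acyclic model with node 1 deleted and is independent of $v_1$. Equality of the bivariate laws shows that each $r_k^*$ is independent of $v_1^*$.

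By the Darmois–Skitovich theorem, a non-normal disturbance that appears in $v_1^*$ appears in no $r_k^*$. The parts of $v_1^*$ and $\mathbf r^*$ built from normal disturbances are then uncorrelated, and hence independent. So $v_1^*$ is independent of the whole vector $\mathbf r^*$.

Let $\phi$ be the common characteristic function of $v_1$ and $v_1^*$. Its zeros are isolated by Lemma S1. For both vectors, the characteristic function of coordinates $(k,l)$ at $(s,t)$ equals $\phi(b_ks+b_lt)$ times that of the two residuals. The first factor is nonzero on a dense set, so $\mathbf r$ and $\mathbf r^*$ have the same bivariate laws. By induction they have the same law, and so do $\mathbf v$ and $\mathbf v^*$. ∎

**Proof of Theorem 1.** The first claim follows from Propositions 2–4.

Now let the true disturbances be normal and let $\theta$ match $\theta^*$. By Proposition 2, each $v_k$ is normal under $\theta$. Cramér's theorem states that independent summands of a normal variable are normal, so every $\zeta_k$ is normal. Hence $Z_j-Z_l$ is normal with a known mean, and $\mathbb E|Z_j-Z_l|$ determines its variance. This gives $\Sigma=\Sigma^*$ and $Q=Q^*$ for all thresholds. ∎

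### S4 Proof of Theorem 5

Write $U=U(G)$. For a pattern $\mathbf c\in\prod_j\{0,\dots,C_j-1\}$, let $S=S(\mathbf c)=\{j:c_j>0\}$. The *nodes* of $\mathbf c$ are the $k_j$ with $j\in S$. Call $\mathbf c$ *connected* if its nodes form a nonempty connected subgraph of $U$. Put

$$
\pi_{\mathbf c,x}=\mathbb P(Y_j\ge c_j\text{ for all }j\mid X=x).
$$

These probabilities determine the conditional distribution of $\mathbf Y$. In $\mathcal M(U)$ they factor over connected components. A member of $\mathcal M(U)$ is therefore determined by the vector $\boldsymbol\pi\in\mathbb R^N$ of the $\pi_{\mathbf c,x}$ with $\mathbf c$ connected and $x\in\mathcal X$. We show that perturbing the disturbances moves $\boldsymbol\pi$ over an open set.

Fix a source $i$. Call a connected pattern *active* if one of its nodes is a descendant of $i$, counting $i$ itself. Under a Gaussian parameter, write

$$
\lambda_jv_{k_j}+e_j=\mu_j\zeta_i+W_j,\qquad\mu_j=\lambda_jA_{ik_j},
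$$

where $W\sim N(0,\Gamma)$ is independent of $\zeta_i$ and $\Gamma$ is positive definite. Define

$$
u_j(z)=\tau_{j,c_j}-\lambda_jx-\mu_jz,\qquad f^{(i)}_{\mathbf c,x}(z)=\mathbb P\{W_j>u_j(z)\text{ for all }j\in S\}.
$$

Thus $f^{(i)}_{\mathbf c,x}(z)$ is the probability $\pi_{\mathbf c,x}$ conditioned on $\zeta_i=z$. For connected patterns that are not active, it is constant.

**Step 1: a generic condition.** For an active pattern, let $\nu=\Gamma_{SS}^{-1}\mu_S$. We claim that for almost every $(\lambda,B,\omega)$, all entries of $\nu$ are nonzero and $\nu^\top\lambda_S\ne0$. These quantities are rational functions, so it suffices to show that none vanishes identically.

Set all edge coefficients and variances to one, and all loadings to a small $t>0$. Then $\mu_S=t\alpha$ and $\Gamma_{SS}=I+t^2R$, where

$$
\alpha_j=A_{ik_j}\ge0,\qquad R_{jl}=\sum_{h\ne i}A_{hk_j}A_{hk_l}\ge0 .
$$

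Hence $\nu=\sum_{d\ge0}(-1)^dt^{2d+1}R^d\alpha$, and $\nu^\top\lambda_S=t^2\sum_j\alpha_j+O(t^4)>0$.

For $j\in S$, take a shortest path in $U$, within the nodes of $\mathbf c$, from $k_j$ to a descendant of $i$. Let $d$ be its length. Only its last node descends from $i$, so consecutive nodes have a common ancestor other than $i$. Therefore $(R^d\alpha)_j>0$, and $\nu_j$ is not identically zero. This proves the claim.

Next consider, for active $\mathbf c$ and $x\in\mathcal X$, the numbers

$$
\ell_{\mathbf c,x}=\sum_{j\in S}\nu_j(\tau_{j,c_j}-\lambda_jx).
$$

Different patterns involve different sets of thresholds, with nonzero coefficients. For one pattern, different values of $x$ give different numbers because $\nu^\top\lambda_S\ne0$. So the $\ell_{\mathbf c,x}$ are distinct when $\tau$ avoids finitely many hyperplanes. Fix a Gaussian parameter with these properties for every source. Almost every Gaussian parameter qualifies.

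**Step 2: linear independence.** We show that $1,z,z^2$ and the active functions $f^{(i)}_{\mathbf c,x}$ are linearly independent. For an active pattern, put

$$
g_{\mathbf c,x}(z)=\mathbb P[\nu_j\{W_j-u_j(z)\}<0\text{ for all }j\in S].
$$

Let $\varphi_S$ be the density of $W_S$, and let $O=\{y:\nu_jy_j<0\text{ for all }j\in S\}$. Then

$$
g_{\mathbf c,x}(z)=\varphi_S\{u(z)\}\int_O\exp\Big\{z\nu^\top y-y^\top\Gamma_{SS}^{-1}u(0)-\tfrac12y^\top\Gamma_{SS}^{-1}y\Big\}\,dy .
$$

Substitute $y=y'/z$ and use dominated convergence. As $z\to\infty$, the integral is asymptotic to $z^{-|S|}/\prod_j|\nu_j|$. Hence

$$
\log g_{\mathbf c,x}(z)=-\tfrac12(\mu_S^\top\Gamma_{SS}^{-1}\mu_S)z^2+\ell_{\mathbf c,x}z+O(\log z).
$$

All these functions tend to zero. Since the $\ell_{\mathbf c,x}$ are distinct, the ratio of any two tends to zero or infinity. So they and the constant function are linearly independent.

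By inclusion–exclusion, $g_{\mathbf c,x}$ is a linear combination of functions $f^{(i)}_{\mathbf c',x}$, where $\mathbf c'$ is obtained by setting entries of $\mathbf c$ to zero. Each of these factors over the components of $\mathbf c'$. At most one component is active, because the descendants of $i$ form a clique in $U$.

Thus every $g_{\mathbf c,x}$ lies in the span of $1$ and the active $f^{(i)}_{\mathbf c,x}$. The two families have the same size, so $1$ and the active functions are also linearly independent. They are bounded, so $z$ and $z^2$ can be added.

**Step 3: the inverse function theorem.** Let $\mathcal H$ be the space of tuples $h=(h_1,\dots,h_m)$ of smooth compactly supported functions with $\mathbb E\{h_k(\zeta_k)\zeta_k^d\}=0$ for $d=0,1,2$. Multiply the density of each $\zeta_k$ by $1+th_k$. The derivative of $\boldsymbol\pi$ at $t=0$ defines a linear map $\mathcal H\to\mathbb R^N$.

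Suppose $w\in\mathbb R^N$ is orthogonal to its range. Perturbing only the source $i$ shows that $\sum w_{\mathbf c,x}f^{(i)}_{\mathbf c,x}$ is orthogonal to every allowed $h_i$. It is therefore a polynomial of degree at most two. By Step 2, $w$ vanishes on the patterns active for $i$. Every connected pattern is active for some source, so $w=0$ and the map is onto.

Choose $h^{(1)},\dots,h^{(N)}\in\mathcal H$ whose images form a basis. For $s$ near zero in $\mathbb R^N$, define $P^s$ by

$$
\frac{dP_k^s}{dP_k}=1+\sum_{a=1}^Ns_ah_k^{(a)}. \tag{9}
$$

For small $s$, these are log-concave probability laws with the original means and variances, and the ratios in (9) are within $\varepsilon$ of one. The map $s\mapsto\boldsymbol\pi(\lambda,\tau,B,P^s)$ is polynomial and has a nonsingular derivative at zero. It therefore maps every neighborhood of zero onto a neighborhood of $\boldsymbol\pi(\theta)$. ∎

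### S5 Proof of Theorem 6

**Step 1: compactness.** Take a sequence $\theta_n\in\Theta_{G,M}$. By (4), the latent laws are tight and their covariance matrices have eigenvalues in $[M^{-2},M]$. The coefficients $B_n$ are regression coefficients, so they are bounded. Along a subsequence, $(\lambda_n,\tau_n,B_n)$ converges and $Q_n$ converges weakly.

By Fatou's lemma and uniform integrability, the limit has mean zero and satisfies (4). Independence of coordinates survives weak limits, so the limit is a parameter $\theta\in\Theta_{G,M}$. The functions (3) are distribution functions, and their limits are continuous. Hence they converge uniformly.

**Step 2: which graphs pass.** Given the covariates, $\Delta_n(\theta^*)$ is a maximum of $O(n)$ absolute averages of independent, bounded, centered variables. Hoeffding's inequality gives

$$
\mathbb P\{\Delta_n(\theta^*)>n^{-1/2}\log n\}\le Cne^{-2\log^2n},
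$$

which is summable. Work on the almost sure event on which $\Delta_n(\theta^*)\le n^{-1/2}\log n$ eventually and the empirical distribution function of $X$ converges uniformly.

If $\Theta_{G,M}$ contains a matching parameter, then $G$ eventually passes at level $M$. Conversely, suppose it passes infinitely often. Step 1 gives $\theta\in\Theta_{G,M}$ with $\Delta_n(\theta)\to0$ along a subsequence. The margins have bounded variation, so uniform convergence of the empirical distribution function gives

$$
\mathbb E\big[1\{X\le u\}\{q_{jl}^{cc'}(X;\theta)-q_{jl}^{cc'}(X;\theta^*)\}\big]=0\qquad\text{for all }u .
$$

By continuity of the margins, $\theta$ matches $\theta^*$.

Let $M^*$ be the smallest integer for which $\theta^*$ satisfies (4). By Theorem 1, $\Theta_{G,M}$ contains a matching parameter exactly when $M\ge M^*$ and $G$ is compatible. There are finitely many pairs $(G,M)$ with $M\le M^*$. So the algorithm eventually selects $M^*$ and returns a compatible DAG with the fewest edges.

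**Step 3: the sparsest compatible graphs.** If $G$ is compatible, then $N(0,\Sigma^*)$ is Markov to $G$. Under Assumption 3, every d-separation of $G$ therefore holds in $G^*$. By Theorem 4 of Chickering (2002), $G$ is then obtained from $G^*$ by edge additions and covered edge reversals, and the reversals preserve the MEC. Since $G^*$ is compatible, a sparsest compatible DAG involves no additions. This proves (i).

For (ii), let $B$ belong to a parameter with latent law $Q^*$, and put $D=(I-B^\top)(I-B^{*\top})^{-1}$. Then $D\boldsymbol\zeta^*$ has independent coordinates. By the Darmois–Skitovich theorem, each column of $D$ belonging to a non-normal disturbance has exactly one nonzero entry. After standardizing both vectors, $D$ is orthogonal, so the same holds for the remaining column.

Thus $I-B^\top$ is obtained by permuting and rescaling the rows of $I-B^{*\top}$. A nontrivial permutation that leaves the diagonal nonzero would give a directed cycle in $G^*$. Both diagonals equal one, so $B=B^*$; this is the argument of Shimizu et al. (2006). Every compatible DAG therefore contains $G^*$, which proves (ii). ∎

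**The logistic link.** Theorems 1 and 6 remain true with logistic $e_j$ if each true disturbance is infinitely divisible or has all exponential moments. The proofs used four properties of the link, each of which has a logistic counterpart.

1. The logistic distribution function is bounded and analytic on a strip.
2. Its characteristic function is positive.
3. By strict convexity, $\mathbb E|t+\sigma_je_j-\sigma_le_l|$ is strictly increasing in each scale. Together with $\sigma_j^2-\sigma_l^2$, it determines both scales. The same monotonicity holds in the scale of an added normal variable.
4. The characteristic function decays exponentially. This keeps the analogue of (6) summable, since $\kappa$ can now be taken arbitrarily small.

### S6 Proof of Theorem 7

**A support with a limit point.** Sufficiency in (i), and the corresponding claim in (iii), follow from Theorem 6. For necessity in (i), two Markov equivalent DAGs share a faithful normal law. They then generate the same responses for all thresholds.

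**A finite support: sufficiency.** Fix $x\in\mathcal X$. For two nodes, choose one item of each, say $j$ and $l$. Consider the covariance of $1\{Y_j\ge1\}$ and $1\{Y_l\ge1\}$ given $X=x$. It is zero if the nodes have no common ancestor.

Otherwise, $Z_j$ and $Z_l$ are correlated by Assumption 3. The covariance of the indicators is then a nonzero analytic function of $(\tau_{j,1},\tau_{l,1})$, so it is nonzero almost everywhere. Thresholding the absolute sample covariances at $n^{-1/4}$ therefore recovers $U(G^*)$.

**A finite support: necessity.** Let $T$ be learnable, with consistency required only when all disturbances are non-normal. Fix $U$ and use the coordinates $\boldsymbol\pi\in\mathbb R^N$ of Section S4. For each value $t$ of $T$, let $\mathcal W_t$ be the set of coordinates of members of $\mathcal M(U)$ under which $\mathbb P(\widehat T_n=t)\to1$. These probabilities are polynomials in $\boldsymbol\pi$, so the $\mathcal W_t$ are disjoint Borel sets.

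*Claim.* If $U(G)=U$, then for almost every Gaussian $\theta\in\Theta_G$, the set $\mathcal W_{T(G)}$ contains almost every point of a neighborhood of $\boldsymbol\pi(\theta)$.

Almost every Gaussian $\theta$ is faithful to $G$ (Spirtes et al., 2000, Theorem 3.2) and admits the family (9). After a small change to the $h^{(a)}$, which keeps the derivative nonsingular, every node $k$ has some $h_k^{(a)}\ne0$. For almost every small $s$, all the laws $P_k^s$ are then non-normal. They satisfy Assumption 2. Assumption 3 also holds, because the covariance matrix is unchanged.

By learnability and Fubini's theorem, $\boldsymbol\pi(\lambda,\tau',B,P^s)\in\mathcal W_{T(G)}$ for almost every $(\tau',s)$ near $(\tau,0)$. The map

$$
(\tau',s)\mapsto\big(\tau',\boldsymbol\pi(\lambda,\tau',B,P^s)\big)
$$

is a local diffeomorphism at $(\tau,0)$, so it preserves null sets. This proves the claim.

It remains to link all DAGs with the same $U$. Let $\operatorname{ne}(k)$ consist of $k$ and its neighbors in $U$. Given $G$ with $U(G)=U$, define a DAG $\bar G$ as follows. Draw $i\to k$ if $\operatorname{ne}(i)\subsetneq\operatorname{ne}(k)$, or if the two sets are equal and $i$ precedes $k$ in a fixed topological order of $G$. This DAG has three properties (compare Markham et al., 2022).

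- It contains $G$, because $i\to k$ in $G$ implies $\operatorname{ne}(i)\subseteq\operatorname{ne}(k)$.
- It satisfies $U(\bar G)=U$. Indeed, if $h$ is a common ancestor of $i$ and $k$ in $\bar G$, then $h\in\operatorname{ne}(k)$, so $k\in\operatorname{ne}(h)\subseteq\operatorname{ne}(i)$.
- Its skeleton and v-structures are determined by the inclusions among the sets $\operatorname{ne}(k)$. Its MEC therefore depends only on $U$.

Fix one DAG $H$ in this MEC. Take any $G$ with $U(G)=U$ and a Gaussian $\theta\in\Theta_G$ as in the claim. Since $G\subseteq\bar G$ and $\bar G$ is Markov equivalent to $H$, some Gaussian parameter in $\Theta_H$ has the same item parameters and latent law as $\theta$.

Gaussian parameters in $\Theta_H$ that satisfy the claim lie arbitrarily close to this one. Hence $\mathcal W_{T(G)}$ and $\mathcal W_{T(H)}$ both have full measure in some nonempty open set, which forces $T(G)=T(H)$. So $T(G)$ depends only on $U(G)$. This proves (ii) and completes (iii). ∎
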